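# Steering the law of agents' trajectories with terminal costs alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the behavior of noncooperative agents can be prescribed by costs that depend only on where the agents end. The agents have time-invariant linear stochastic dynamics, with noise and control entering through the same channel. They pay for their control energy, observe all states, and use bounded strategies. For a fixed number $N$ of agents without physical interaction, we show that any $N-3$ of them can be made to follow any prescribed bounded strategies that depend on their joint history. The error in the law of their trajectories is arbitrarily small in total variation, and the Nash equilibrium is exact and unique. When the agents interact through their mean, the same holds for any $N-6$ of them. The terminal costs are smooth and bounded, but they are large, differ between agents, and depend on the final states of other agents.

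## I. Introduction

A designer who cannot command a group of agents may still guide them through their costs. The simplest instrument is a terminal cost, since it requires a single observation of the agents, at the final time. Chen, Georgiou and Pavon [1] studied this instrument for linear agents that interact through their mean. They showed that, in the mean-field limit and when a certain "coupled" Gramian is invertible, a terminal cost can produce a specified terminal distribution. The route is not at the designer's disposal there: it is a translated Schrödinger bridge. The question belongs to the planning problem of Lions [2], [3]; see [4] for recent work with nonlinear interaction in the drift.

Earlier work that prescribes more than the end point uses richer instruments. Elie, Mastrolia and Possamaï [5] and Ren, Tan, Touzi and Yang [6] allow payments that depend on the whole path. In [6, Theorem 2.5], such payments implement any law equivalent to the uncontrolled one, with the same initial distribution, under an integrability condition. Restricting them to the final state leads back to the equations of Lions [6, Remark 2.6]. Carmona, Dayanıklı, Delarue and Laurière [7] implement the cooperative optimum by changing both running and terminal costs. In discrete time, Dana and Montrucchio [8] obtain arbitrary smooth reaction functions by choosing the running payoffs and the discount factor.

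We ask whether terminal costs can prescribe the *law of the trajectories* in the finite game underlying [1]. We show that they can, approximately, if the agents observe one another, receive individual costs, and a few of them are set aside as helpers. Without physical interaction, two helpers suffice for smooth bounded feedback laws of gradient form, and three for arbitrary bounded history-dependent strategies. With interaction through the mean, the numbers are four and six. They do not depend on the number of agents, the dimension, the target or the accuracy.

The mechanism is informational. One helper, the *monitor*, finds it optimal to move at a rate equal to its current forecast of a function of the final states. Its final position is then a time integral of these forecasts, up to noise. Charging the other agents according to that position amounts to imposing a running cost on them. A second, idle helper serves as a *clock*, which lets us choose the forecast separately at each time. A third, the *recorder*, stores the past.

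Several ingredients are borrowed. The difference between open-loop and closed-loop equilibria is classical [9]. Effort spent to influence an observer's forecast appears in Holmström [10], and the use of agents to monitor agents in Varian [11]. We multiply exponentially growing and decaying solutions as in Sylvester and Uhlmann [12], and we separate signals by random sign codes as in spread-spectrum communication [13].

Section II formulates the problem and Section III gives a sufficient condition for equilibrium. Section IV treats gradient feedback and Section V treats history-dependent strategies. Section VI shows that both results fail in the open-loop game. Examples and concluding remarks are in Sections VII and VIII.

## II. Problem formulation

Consider $N$ agents with dynamics

$$dx_i=Ax_i\,dt+\frac1{N-1}\sum_{j\ne i}\bar Ax_j\,dt+Bu_i\,dt+B\,dw_i,\qquad 0\le t\le1. \tag{1}$$

The matrices $A,\bar A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are constant, and $B$ has full column rank. The $w_i$ are independent Brownian motions. The initial state $x(0)=(x_1(0),\dots,x_N(0))$ is independent of them and has an arbitrary fixed law. Controllability is not needed.

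A *strategy* is a bounded, progressively measurable functional of the history of $x$. A profile $u=(u_1,\dots,u_N)$ determines a law $P^u$ for $x$, obtained from the uncontrolled law $P^0$ by Girsanov's theorem. By Pinsker's inequality,

$$\|P^u-P^v\|_{\rm TV}^2\le \tfrac14\,\mathbb E^v\int_0^1|u-v|^2dt. \tag{2}$$

Agent $i$ minimizes

$$J_i(u)=\mathbb E^u\Big\{\int_0^1\tfrac12|u_i|^2dt+g_i(x(1))\Big\}. \tag{3}$$

A *Nash equilibrium* is a profile from which no agent gains by changing its own strategy. We identify profiles that agree $dt\otimes P^0$-almost everywhere. A terminal cost is *regular* if it is smooth and bounded, with bounded derivatives of all orders.

**Problem 1.** Given target strategies for agents $1,\dots,K$, find regular terminal costs $g_1,\dots,g_N$ whose Nash equilibrium is unique and gives $(x_1,\dots,x_K)$ nearly the same law on path space as the target strategies do.

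Throughout, $\kappa=1$ if $\bar A=0$ and $\kappa=2$ otherwise. Each helper role will be played by a team of $\kappa$ agents.

## III. General approach

Let $e_j$ be the standard basis vectors of $\mathbb R^N$, and put

$$A_N=A-\frac{\bar A}{N-1},\qquad \mathbf A=I_N\otimes A_N+\frac{\mathbf 1\mathbf 1'\otimes\bar A}{N-1},\qquad B_j(t)=e^{(1-t)\mathbf A}(e_j\otimes B).$$

In the coordinates $z=e^{(1-t)\mathbf A}x$, the dynamics are $dz=\sum_jB_j(t)(u_jdt+dw_j)$. Define

$$D_j=B_j(t)'\nabla_z=B'\nabla_{x_j},\qquad \mathcal L=\partial_t+\tfrac12\sum_jD_j\cdot D_j,$$

where $\partial_t$ is taken at fixed $z$. The Nash system is

$$\mathcal LV_i=\sum_{j=1}^ND_jV_j\cdot D_jV_i-\tfrac12|D_iV_i|^2,\qquad V_i(1,\cdot)=g_i. \tag{4}$$

Let $G_{t,r}$ be convolution with the centered Gaussian of covariance $\int_t^r\sum_jB_jB_j'$. We read an equation $\mathcal LV=F$, $V(1)=g$ in the integral form

$$V(t)=G_{t,1}g-\int_t^1G_{t,r}F(r)\,dr.$$

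The symbol $\|\cdot\|$ denotes the supremum norm.

**Lemma 1.** For $0\le t<r\le1$ and $\xi\in\mathbb R^{nN}$,

$$(r-t)\sum_j|B_j(t)'\xi|^2\le C\int_t^r\sum_j|B_j(t')'\xi|^2dt'. \tag{5}$$

Consequently, with $D_j$ taken at time $t$, we have $\|D_jG_{t,r}F\|\le C(r-t)^{-1/2}\|F\|$.

*Proof.* By the Cayley–Hamilton theorem, every entry $f$ of $B_j(\cdot)'\xi$ solves one fixed linear differential equation with constant coefficients. The rescaled function $a\mapsto f(t+ha)$ solves a monic equation whose coefficients are continuous in $h\in[0,1]$. Its squared $L^2(0,1)$ norm is a positive definite quadratic form in its initial data, continuous in $h$. By compactness this form dominates $f(t)^2/C$, which gives (5).

Let $\Sigma$ be the covariance of $G_{t,r}$. By (5), each column of $B_j(t)$ equals $\Sigma^{1/2}a$ with $|a|\le C(r-t)^{-1/2}$. The derivative of $G_{t,r}F$ along that column is $\mathbb E\{F(z+\Sigma^{1/2}\mathcal N)\,a\cdot\mathcal N\}$, with $\mathcal N$ standard normal. ∎

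**Lemma 2.** Let $T$ map a closed subspace of the bounded continuous vector-valued functions of $(t,z)$ into itself. Suppose that

$$\|(TY-T\tilde Y)(t)\|\le C\int_t^1(r-t)^{-1/2}\|(Y-\tilde Y)(r)\|\,dr\quad\text{whenever }\|Y\|,\|\tilde Y\|\le1.$$

There is a constant $C'$, depending only on $C$, such that if $\|T0\|\le1/C'$, then $T$ has a fixed point with $\|Y\|\le C'\|T0\|$.

*Proof.* Use the norm $\sup_te^{-a(1-t)}\|Y(t)\|$ with $C\sqrt{\pi/a}=1/2$, and take $C'=2e^a$. The ball of radius $2\|T0\|$ in this norm lies in the unit ball of the supremum norm. The map $T$ sends it into itself and contracts it by the factor $1/2$. ∎

We now give the sufficient condition for equilibrium. Its proof uses standard verification and backward-equation arguments.

**Proposition 1.** Suppose that (4), with regular terminal costs, has a solution for which all $D_jV_i$ are bounded and continuous. Then $u_i=-D_iV_i$ is the unique Nash equilibrium.

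*Proof.* The integral equation for $(D_jV_i)$ is translation invariant. Applying Lemma 1 and the singular Gronwall inequality to successive difference quotients shows that $V$ has bounded spatial derivatives of all orders. Hence $V$ is a classical solution. By Itô's formula, a unilateral deviation $\tilde u_i$ costs

$$\mathbb EV_i(0,z(0))+\tfrac12\mathbb E\int_0^1|\tilde u_i-u_i|^2dt,$$

so $u$ is an equilibrium.

Let $\tilde u$ be any equilibrium, and work under $P^{\tilde u}$. Since $B$ has full column rank, martingale representation holds in the filtration $(\mathcal F_t)$ of $x$. Thus $Y_i(t)=\mathbb E\{g_i+\frac12\int_t^1|\tilde u_i|^2\mid\mathcal F_t\}$ satisfies

$$dY_i=-\tfrac12|\tilde u_i|^2dt+\sum_jZ_{ij}\cdot dw_j.$$

Replace $\tilde u_i$ by $\tilde u_i+av$ and differentiate the cost, through the Girsanov density, at $a=0$. This gives $\mathbb E\int v\cdot(\tilde u_i+Z_{ii})dt=0$ for every strategy $v$. Hence $Z_{ii}=-\tilde u_i$.

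Set $\Theta_i=Y_i-V_i(t,z(t))$ and $\Xi_{ij}=Z_{ij}-D_jV_i$. Then $\Theta(1)=0$, $\Xi_{ii}=u_i-\tilde u_i$, and

$$d\Theta_i=\Big[\tfrac12|u_i|^2-\tfrac12|\tilde u_i|^2+\sum_j(u_j-\tilde u_j)\cdot D_jV_i\Big]dt+\sum_j\Xi_{ij}\cdot dw_j.$$

The drift is bounded by $C|\Xi|$. Therefore

$$\mathbb E|\Theta(t)|^2+\tfrac12\mathbb E\int_t^1|\Xi|^2dr\le C\int_t^1\mathbb E|\Theta|^2dr.$$

Gronwall's inequality gives $\Xi=0$, and so $\tilde u=u$. ∎

## IV. Gradient feedback

Let $\mathcal S=\{1,\dots,N-2\kappa\}$ be the nonempty set of steered agents. The target is

$$u_i^\star=-B'\nabla_{x_i}W_i\quad(i\in\mathcal S),\qquad u_j^\star=0\quad(j\notin\mathcal S). \tag{6}$$

We assume that each $W_i$ is a smooth function of $t$ and $(x_j)_{j\in\mathcal S}$, that $|W_i|\le C(1+|x|)$, and that $u^\star$ is bounded. The $W_i$ need not be related to one another or satisfy any equation.

### A. The monitor and the clock

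To a team $\{j\}$ or $\{j,k\}$ of $\kappa$ agents, attach the unit vector $c=e_j$ or $c=(e_j-e_k)/\sqrt2$. In both cases

$$(c'\otimes I)\mathbf A=A_N(c'\otimes I),\qquad \mathbf A(c\otimes I)=(c\otimes I)A_N. \tag{7}$$

Fix $\ell\in\mathbb R^n$ with $B'\ell\neq0$, and let

$$\sigma(t)=B'e^{(1-t)A_N'}\ell,\qquad s(t)=\int_t^1|\sigma|^2dr,\qquad\mathcal T=\{t\in(0,1):\sigma(t)\ne0\}.$$

Since $\sigma$ is analytic and nonzero, $\mathcal T$ omits finitely many points and $s$ is strictly decreasing. The *coordinate* of a team is $(c\otimes\ell)'z$. Applying $D_j$ to it gives $c_j\sigma$.

Split the agents outside $\mathcal S$ into a monitor team $\mathcal M$, with vector $c$ and coordinate $y$, and a clock team, with vector $\tilde c$ and coordinate $q$. Put

$$\zeta=\big((I-cc'-\tilde c\tilde c')\otimes I\big)z.$$

All functions in this section depend only on $(t,\zeta,y,q)$. From (7) we obtain three facts.

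- The states $x_j$, $j\in\mathcal S$, are linear functions of $\zeta$, and the corresponding $D_j$ act only on $\zeta$.
- We have $\sum_{j\in\mathcal M}c_jD_j=\sigma\,\partial_y$.
- The uncontrolled increments of $\zeta,y,q$ are independent. Thus $G_{t,r}$ is the product of a Gaussian convolution $G^\zeta_{t,r}$ and of heat kernels in $y$ and $q$, each of variance $s(t)-s(r)$.

We first suppose that each $W_i$ is a real trigonometric polynomial in $\zeta$ with coefficients in $C_c^\infty(\mathcal T)$. The general case is recovered in Section IV-D. Define

$$\mathcal Q_i(U)=\sum_{j\in\mathcal S}D_jU_j\cdot D_jU_i-\tfrac12|D_iU_i|^2,\qquad F_{i1}=\mathcal LW_i,\qquad F_{i2}=-\mathcal Q_i(W).$$

For $\nu=(i,p)\in\mathcal S\times\{1,2\}$, the function $F_\nu$ is again such a polynomial. The operator $G^\zeta_{t,1}$ multiplies each Fourier mode by a positive number. We can therefore write

$$F_\nu(t,\cdot)=|\sigma(t)|^2\,G^\zeta_{t,1}\alpha_\nu(\cdot,s(t)), \tag{8}$$

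where $\alpha_\nu(\zeta,s)$ is a trigonometric polynomial in $\zeta$ with coefficients in $C_c^\infty(\mathbb R)$.

### B. The terminal costs

One monitor has to carry all the signals $\alpha_\nu$, so we separate them by codes. For a large parameter $\lambda$ and signs $b_k^\nu=\pm1$, let

$$\chi(\xi)=e^{-\xi^2},\qquad\varrho_\nu(\xi)=(p/\pi)^{1/4}e^{-p\xi^2/2},\qquad a_\nu(\tau)=\sum_{|k|\le\lambda(s(0)+1)}b^\nu_k\,\varrho_\nu(\lambda\tau-k).$$

Unless stated otherwise, constants are independent of $\lambda$ and error terms are uniform in all variables. We have $|a_\nu|\le C$ and $|a_\nu'|\le C\lambda$. For $\nu=(i,p)$, set

$$\Delta_{\mu\nu}(s,\tau)=a_\mu(s+\tau)\,a_\nu(s-\tau)-\delta_{\mu\nu}\,\chi(\lambda\tau)^p.$$

**Lemma 3.** For large $\lambda$, the signs can be chosen so that

$$\Big|\int_0^{s_1}\Delta_{\mu\nu}(s,\tau)\,ds\Big|\le C\lambda^{-1/3}$$

for all $\mu,\nu$, all $s_1\in[0,s(0)]$ and all $\tau\in\mathbb R$.

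*Proof.* Take independent fair signs, and put $b_k^\nu=0$ outside the range of summation. Unless $\mu=\nu$ and $l=0$, the products $b_k^\mu b_{k+l}^\nu$ are martingale differences in $k$. By Azuma's inequality, their sum over a given interval exceeds $\lambda^{2/3}$ in modulus with probability at most $2e^{-\lambda^{1/3}/C}$. There are $O(\lambda^3)$ relevant choices of $\mu,\nu,l$ and the interval. Hence some choice of signs bounds all these sums by $\lambda^{2/3}$.

The terms with lag $l$ contribute to $\int_0^{s_1}a_\mu(s+\tau)a_\nu(s-\tau)ds$ the amount

$$\frac1\lambda\sum_kb_k^\mu b^\nu_{k+l}\int_{-k}^{\lambda s_1-k}f_l(\xi)\,d\xi,\qquad f_l(\xi)=\varrho_\mu(\xi+\lambda\tau)\,\varrho_\nu(\xi-\lambda\tau-l).$$

As a sequence in $k$, the integral vanishes at infinity and has total variation at most $2\int_{\mathbb R} f_l$. Also $\sum_l\int_{\mathbb R} f_l\le C$. By summation by parts, all terms other than those with $\mu=\nu$, $l=0$ add up to $O(\lambda^{-1/3})$.

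When $\mu=\nu$ we have $f_0=\chi(\lambda\tau)^p\varrho_\nu^2$ and $\int\varrho_\nu^2=1$. The remaining terms therefore give $\chi(\lambda\tau)^p(s_1+O(1/\lambda))$. ∎

Fix such signs. Put $\theta=\lambda^2$, $\tau=q/\theta$, and

$$\Gamma(\zeta,\tau)=\sum_\mu\alpha_\mu(\zeta,\tau)a_\mu(\tau),\qquad\beta_i(\tau)=a_{i1}(-\tau)+a_{i2}(-\tau).$$

For a small $\epsilon>0$, to be chosen after $\lambda$, the terminal costs are

$$\begin{aligned}
g_i&=\frac{2}{\epsilon\theta}\,e^{-\theta q}\sin(\theta y)\,\beta_i(q/\theta), && i\in\mathcal S,\\
g_j&=\frac{\epsilon}{\theta}\,e^{\theta q}\sin(\theta y)\,\Gamma(\zeta,q/\theta), && j\in\mathcal M,
\end{aligned}\tag{9}$$

and zero for the clock team. They are regular, because $\beta_i$ is a finite sum of Gaussians and $\Gamma$ has compact support in $\tau$.

Let $H_i=\epsilon\,G_{t,1}g_i$ for $i\in\mathcal S$, and $\phi^0=\epsilon^{-1}G_{t,1}g_j$ for $j\in\mathcal M$. Neither depends on $\epsilon$. Write $s=s(t)$. The heat kernel multiplies $\sin\theta y$ by $e^{-\theta^2s/2}$. The weight $e^{\pm\theta q}$ produces the factor $e^{\theta^2s/2}$ and shifts $\tau$ by $\pm s$. The two factors cancel, so

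$$H_i=\frac2\theta e^{-\theta q}\sin(\theta y)\,\bar\beta_i,\qquad\phi^0=\frac1\theta e^{\theta q}\sin(\theta y)\,\bar\Gamma.$$

Here $\bar\beta_i$ and $\bar\Gamma$ are the averages of $\beta_i(\tau-s)$ and $G^\zeta_{t,1}\Gamma(\zeta,\tau+s)$ over a Gaussian perturbation of $\tau$ with variance $s/\theta^2$. These functions are $C\lambda$-Lipschitz in $\tau$, and hence

$$\bar\beta_i=\beta_i(\tau-s)+O(1/\lambda),\qquad\bar\Gamma=G^\zeta_{t,1}\Gamma(\zeta,\tau+s)+O(1/\lambda). \tag{10}$$

Moreover $\bar\beta_i$, $\bar\Gamma$ and $\nabla_\zeta\bar\Gamma$ are bounded uniformly in $\lambda$. The shift by $s(t)$ is the purpose of the clock: forecasts made at different times read different parts of the terminal cost.

We seek a solution of (4) with $V_i=U_i+H_i/\epsilon$ for $i\in\mathcal S$, $V_k=\epsilon\phi_k$ for $k\in\mathcal M$, and $V=0$ for the clock team. Since $\mathcal LH_i=0$ and $D_jH_i=0$ for $j\in\mathcal S$, system (4) becomes

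$$\begin{aligned}
\mathcal LU_i&=\mathcal Q_i(U)+\sum_{j\in\mathcal M}D_j\phi_j\cdot D_jH_i+\epsilon\sum_{j\in\mathcal M}D_j\phi_j\cdot D_jU_i,\\
\mathcal L\phi_k&=\sum_{j\in\mathcal S}D_jU_j\cdot D_j\phi_k+\epsilon\Big(\sum_{j\in\mathcal M}D_j\phi_j\cdot D_j\phi_k-\tfrac12|D_k\phi_k|^2\Big),
\end{aligned}\tag{11}$$

with $U_i(1)=0$ and $\phi_k(1)=\phi^0(1)$.

### C. The limit $\epsilon=0$

For $\epsilon=0$ and $\phi_k=\phi$, system (11) reduces to

$$\mathcal LU_i=\mathcal Q_i(U)+|\sigma|^2\partial_yH_i\,\partial_y\phi,\qquad\mathcal L\phi=\sum_{j\in\mathcal S}D_jU_j\cdot D_j\phi. \tag{12}$$

We solve it near $U_i^0=\chi(\lambda\tau)W_i$. Write $U=U^0+U^1$ and $\phi=\theta^{-1}e^{\theta q}(\psi^0+\psi)$, where $\psi^0=\sin(\theta y)\bar\Gamma$. With $\tilde G_{t,r}=e^{-\theta q}G_{t,r}e^{\theta q}$, system (12) reads

$$\begin{aligned}
U_i^1(t)&=\int_t^1G_{t,r}\Big[R_i+\mathcal Q_i(U^0)-\mathcal Q_i(U^0+U^1)-2\cos(\theta y)\,\bar\beta_i\,|\sigma|^2\theta^{-1}\partial_y\psi\Big]dr,\\
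\psi(t)&=-\int_t^1\tilde G_{t,r}\sum_{j\in\mathcal S}D_j(U_j^0+U_j^1)\cdot D_j(\psi^0+\psi)\,dr,
\end{aligned}\tag{13}$$

where

$$R_i=\mathcal LU_i^0-\mathcal Q_i(U^0)-|\sigma|^2(1+\cos2\theta y)\,\bar\Gamma\bar\beta_i.$$

Differentiating (13) gives a fixed-point equation $Y=TY$ for

$$Y=\big(D_jU_i^1,\ D_j\psi,\ \theta^{-1}|\sigma|\,\partial_y\psi\big)_{i,j\in\mathcal S}.$$

We take the first block of $Y$ to be invariant under $y\mapsto y+\pi/\theta$, and the other two blocks to change sign under this shift. The map $T$ preserves these symmetries. We now check the two hypotheses of Lemma 2.

*The Lipschitz bound.* Put $h=s(t)-s(r)$. The operator $\tilde G_{t,r}$ acts as $G^\zeta_{t,r}$ in $\zeta$. In $q$ it is an average, which replaces $\tau$ by $\tau+h+\sqrt h\,\mathcal N/\theta$. In $y$ it is $e^{\theta^2h/2}$ times the heat kernel; call this last operator $E_h$.

A function $F$ that changes sign under the shift contains only the $y$-frequencies $k\theta$ with $k$ odd. On these, $E_h$ acts by the multiplier $e^{-(k^2-1)\theta^2h/2}$. We sum the Fourier series when $\theta^2h\ge1$, and use the usual heat kernel bounds when $\theta^2h\le1$. This gives

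$$\|E_hF\|\le C\|F\|,\qquad\theta^{-1}\|\partial_yE_hF\|\le C(1+h^{-1/2})\|F\|.$$

By (5) with $\xi=c\otimes\ell$, we have $|\sigma(t)|h^{-1/2}\le C(r-t)^{-1/2}$. Hence, for such $F$ and for $j\in\mathcal S$,

$$\|D_j\tilde G_{t,r}F\|+\theta^{-1}|\sigma(t)|\,\|\partial_y\tilde G_{t,r}F\|\le C(r-t)^{-1/2}\|F\|.$$

The integrands in (13) are polynomials of degree at most two in $Y$, with coefficients bounded uniformly in $\lambda$. So $T$ satisfies the Lipschitz bound of Lemma 2 with a constant independent of $\lambda$.

*Smallness of $T0$: the $\psi$ blocks.* The source is $\sin(\theta y)\chi(\lambda\tau)$ times a bounded function of $(r,\zeta,\tau)$. Its contribution to $T0$ is at most

$$C\int_t^1(r-t)^{-1/2}\,\chi\big(\lambda(\tau+s(t)-s(r))\big)\,dr+O(1/\lambda).$$

The factor $\chi$ is at most $e^{-\lambda}$ outside the interval of $r$ on which $|\tau+s(t)-s(r)|\le\lambda^{-1/2}$. The length of that interval tends to zero uniformly, because $s^{-1}$ is uniformly continuous. So this contribution tends to zero.

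*Smallness of $T0$: the $U$ block.* Since $\lambda\tau=q/\lambda$,

$$\mathcal LU_i^0-\mathcal Q_i(U^0)=\sum_{p=1}^2\chi(\lambda\tau)^pF_{ip}+O(\lambda^{-2}).$$

Combining this with (8), (10) and the bound $|\tau|\chi(\lambda\tau)\le1/\lambda$, we get

$$R_i=-|\sigma|^2\cos(2\theta y)\,\bar\Gamma\bar\beta_i-|\sigma|^2\sum_{\mu,p}G^\zeta_{t,1}\alpha_\mu(\zeta,s+\tau)\,\Delta_{\mu,(i,p)}(s,\tau)+O(1/\lambda). \tag{14}$$

We estimate $D_j\int_t^1G_{t,r}R_i\,dr$ term by term. The last term contributes $O(1/\lambda)$ by Lemma 1. The first contributes at most

$$C\int_t^1(r-t)^{-1/2}e^{-2\theta^2(s(t)-s(r))}dr,$$

which tends to zero uniformly, again because $s^{-1}$ is uniformly continuous.

The middle term and its $\zeta$-gradient are $C\lambda$-Lipschitz in $\tau$, so omitting the heat kernel in $q$ costs $O(1/\lambda)$. Use $G^\zeta_{t,r}G^\zeta_{r,1}=G^\zeta_{t,1}$ and change the variable of integration from $r$ to $s(r)$. What remains is

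$$-\sum_{\mu,p}\int_0^{s(t)}D_jG^\zeta_{t,1}\alpha_\mu(\zeta,s+\tau)\,\Delta_{\mu,(i,p)}(s,\tau)\,ds.$$

The first factor is bounded together with its $s$-derivative. Integration by parts and Lemma 3 bound the sum by $C\lambda^{-1/3}$.

Hence $\|T0\|\to0$. By Lemma 2, system (12) has a solution for large $\lambda$, and

$$\|D_iU_i-\chi(q/\lambda)D_iW_i\|\to0\qquad(\lambda\to\infty). \tag{15}$$

This solution $\phi$ is bounded, despite the factor $e^{\theta q}$. Indeed, with $U$ fixed, the equation for $\phi$ is linear, with bounded coefficients and regular terminal data. Picard iteration gives a bounded solution $\hat\phi$ with all $D_j\hat\phi$ bounded. The functions $D_j(\phi-\hat\phi)$, $j\in\mathcal S$, solve the homogeneous integral equation and are $O(\cosh\theta q)$. Lemma 1 also holds in the supremum norm weighted by $1/\cosh\theta q$, with a constant depending on $\theta$. Gronwall's inequality then gives $\phi=\hat\phi$. By Lemma 1, $D_jU_i$ and $D_j\phi$ are bounded for every $j$, with bounds that may depend on $\lambda$.

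### D. The equilibrium

Fix $\lambda$. The right-hand sides of (11) are quadratic polynomials in the derivatives $(D_jU_i,D_j\phi_k)$, with coefficients bounded uniformly for $\epsilon\le1$. The solution just found satisfies (11) up to an error $O(\epsilon)$. Apply Lemma 2 to the corrections of all these derivatives, now without any symmetry in $y$. For small $\epsilon$, it gives a solution of (11) whose derivatives differ by $O(\epsilon)$ from those at $\epsilon=0$.

Choose $\epsilon=\epsilon(\lambda)$ so that this difference and $\epsilon\|D_k\phi_k\|$ are at most $1/\lambda$. By Proposition 1 and (15), the game with costs (9) has a unique equilibrium, and uniformly in $(t,x)$,

$$u_i=-\chi(q/\lambda)D_iW_i+o(1)\quad(i\in\mathcal S),\qquad u_j=o(1)\quad(j\notin\mathcal S). \tag{16}$$

Finally, let $W_i$ be as in (6). Multiply it by a cutoff in $C_c^\infty(\mathcal T)$ and by $\omega(\zeta/R)$, where $\omega\in C_c^\infty$ equals one near the origin. Linear growth keeps $D_i$ of the product bounded independently of $R$. Periodize the product over a cube containing its support, and truncate its Fourier series, which converges uniformly with its spatial gradient.

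As the cutoffs increase to one, we obtain trigonometric polynomials of the kind treated above. Their $D_i$-derivatives are uniformly bounded and converge to $D_iW_i$ for every $t\in\mathcal T$ and every $x$. Along this sequence, let $\lambda\to\infty$ fast enough that the errors in (16) tend to zero. Together with (2) and dominated convergence, this proves the following.

**Theorem 1.** *Consider $N>2\kappa$ agents governed by (1). Let $u^\star$ be a bounded feedback of the form (6), with the $W_i$ smooth and of at most linear growth. There is a sequence of regular terminal costs, independent of the initial law, such that each game has a unique Nash equilibrium $u$. These equilibria are uniformly bounded state feedbacks, and they converge to $u^\star(t,x)$ for all $x$ and all but finitely many $t$. In particular,*

$$\|P^u-P^{u^\star}\|_{\rm TV}\to0,\qquad \mathbb E^u\int_0^1|u-u^\star|^2dt\to0.$$

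**Remark 1.** By (9), a steered agent's terminal cost involves neither its own state nor that of any other steered agent. It spends energy only to influence the monitor. The energy spent by the monitor tends to zero, and the clock spends none.

## V. History-dependent strategies

Let $K=N-3\kappa\ge1$ and $X=(x_1,\dots,x_K)$. Consider a profile $v=(v_1,\dots,v_K,0,\dots,0)$, with $|v|\le C_0$, that depends only on the history of $X$. We write $P_X^v$ for the law of $X$ under $P^v$.

The set $\mathcal S$ now consists of agents $1,\dots,K$ and a recorder team, with vector $\hat c$ and coordinate $\eta$. We will store a quantized history of $X$ in the digits of $\eta$. The target then becomes a gradient feedback, to which Theorem 1 applies. Fix $\delta\in(0,1)$.

*Quantization.* Choose times $t_1<\dots<t_{L+1}$ in $\mathcal T$ and a finite partition of $\mathbb R^{nK}$, with label map $\iota$ taking values in $\{0,\dots,M-1\}$. Consider strategies for the first $K$ agents of the form

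$$v^1(t)=\sum_{l=1}^L\gamma_l(t)\,\mathsf v_l\big(\iota(X(t_1)),\dots,\iota(X(t_l))\big),$$

where $\gamma_l\in C_c^\infty(t_l,t_{l+1})$, $0\le\gamma_l\le1$ and $|\mathsf v_l|\le C_0$. The other agents remain idle.

Such strategies approximate $v$ in $L^2(dt\otimes P^v)$. To see this, approximate $v$ by an elementary process, and each value of that process by a continuous function of finitely many past samples of $X$. Then refine the time grid, quantize the samples, and smooth the indicators in time. The cell boundaries can be taken null for the law of every $X(t_l)$. We may therefore assume, using (2), that

$$\mathbb E^v\int_0^1|v-v^1|^2dt\le\delta^2,\qquad\|P^v-P^{v^1}\|_{\rm TV}\le\delta. \tag{17}$$

Let $\tilde\iota$ be a smooth bounded function that equals $\iota$ outside a small neighborhood of the cell boundaries. Take $h>0$ so small that each window $[t_l,t_l+h]$ lies in $\mathcal T$, ends before $t_{l+1}$, and precedes the support of $\gamma_l$. Since paths are continuous, we can also arrange that the event

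$$\Omega_1=\{\tilde\iota(X(t))=\iota(X(t_l))\text{ for all }l\le L\text{ and }t\in[t_l,t_l+h]\}$$

has $P^{v^1}$-probability at least $1-\delta$.

*Recording.* Take $\omega_l\in C_c^\infty(t_l,t_l+h)$ with integral one. For a large $\Lambda$, put

$$f(t,X)=\Lambda\,|\sigma(t)|^{-2}\sum_lM^{l-1}\omega_l(t)\,\tilde\iota(X).$$

Give each recorder agent $j$ the potential $W_j=-\eta f$, so that $u_j^\star=\hat c_j\sigma f$. Let $v^2$ be the profile in which the recorder team uses this feedback and everyone else follows $v^1$.

By (7), the recorder's control moves $x$ only within $\hat c\otimes\mathbb R^n$. The orthogonal component of $x$, which contains $X$, obeys the same closed equation under $v^1$ and $v^2$. Hence $P_X^{v^2}=P_X^{v^1}$.

Under $P^{v^2}$, the process $\eta(t)-\int_0^t|\sigma|^2f\,dr$ is $\eta(0)$ plus a Gaussian martingale, and its law does not depend on $\Lambda$. Let $\Omega_2$ be the event that its modulus stays below $\Lambda/3$. For large $\Lambda$, this event has probability at least $1-\delta$.

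*Reading.* On $\Omega_1\cap\Omega_2$, for $t$ in the support of $\gamma_l$,

$$\Big|\frac{\eta(t)}\Lambda-\sum_{k\le l}M^{k-1}\iota(X(t_k))\Big|<\frac13.$$

Thus $\eta(t)$ determines the first $l$ labels. Choose a smooth function $\tilde{\mathsf v}_l(\eta)$, bounded by $C_0$, that takes the corresponding value of $\mathsf v_l$ on each of these separated intervals. With $B^+$ a left inverse of $B$, put

$$W_i=-\sum_l\gamma_l(t)\,\tilde{\mathsf v}_{l,i}(\eta)\cdot B^+x_i,\qquad\text{so that}\qquad u_i^\star=\sum_l\gamma_l(t)\,\tilde{\mathsf v}_{l,i}(\eta),\quad i\le K.$$

All these potentials satisfy the hypotheses of Theorem 1. On $\Omega_1\cap\Omega_2$, the profiles $u^\star$ and $v^2$ agree at all times, and so their Girsanov densities agree. This event therefore has the same probability, at least $1-2\delta$, under both laws, and $\|P^{u^\star}-P^{v^2}\|_{\rm TV}\le2\delta$. With (17), we obtain

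$$\|P_X^{u^\star}-P_X^v\|_{\rm TV}\le3\delta,\qquad\mathbb E^{u^\star}\int_0^1\sum_{i\le K}|u_i^\star-v_i|^2dt\le C\delta,$$

where $C$ depends only on $C_0$. Applying Theorem 1 to $u^\star$, and renaming $\delta$, solves Problem 1.

**Theorem 2.** *Consider $N$ agents governed by (1). Let $K=N-3$ if $\bar A=0$ and $K=N-6$ otherwise, and assume $K\ge1$. Let $v_1,\dots,v_K$ be bounded strategies that depend on the history of $X=(x_1,\dots,x_K)$, and let $v_j=0$ for $j>K$. For every $\delta>0$ there are regular terminal costs for which the game (3) has a unique Nash equilibrium $u$. This equilibrium is a state feedback, and*

$$\|P_X^u-P_X^v\|_{\rm TV}\le\delta,\qquad\mathbb E^u\int_0^1\sum_{i\le K}|u_i-v_i|^2dt\le\delta.$$

Without interaction, this identifies the closure of the attainable laws exactly.

**Corollary 1.** *Let $\bar A=0$ and $N=K+3$. As the terminal costs range over regular functions, the closure in total variation of the equilibrium laws of $X$ is the set of all laws $Q\ll P_X^0$ with the given initial distribution.*

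*Proof.* Every equilibrium law lies in this set, and the set is closed. Conversely, take $Q$ in the set. After mixing it with a small multiple of $P^0_X$, we may assume that its density is bounded away from zero.

Under $P^0$, the filtration of $X$ is generated by $X(0)$ and $w_1,\dots,w_K$. The density is therefore the stochastic exponential of $\int v\cdot dw$, with $v$ adapted to $X$ and $\int|v|^2dt<\infty$ almost surely. Truncating $v$ gives probability densities that converge in probability, and hence in $L^1$ by Scheffé's lemma. Theorem 2 applies to each truncation. ∎

## VI. Open-loop game

Suppose instead that controls are square-integrable processes adapted to $(x(0),w)$, so that no agent reacts to another's deviation. Consider any terminal costs and any equilibrium with finite costs. Add to $u_i$ a deterministic function $v$ such that

$$\int_0^1e^{(1-t)A_N}Bv\,dt=\int_0^1e^{(1-t)(A+\bar A)}Bv\,dt=0.$$

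The matrix $\mathbf A$ acts as $A+\bar A$ on $\mathbf 1\otimes\mathbb R^n$, and as $A_N$ on the orthogonal complement. Hence $x(1)$ is unchanged. Optimality then forces $\int_0^1v\cdot\mathbb Eu_i\,dt=0$ for all such $v$, which gives the following.

**Proposition 2.** In every open-loop equilibrium with finite costs, there are vectors $\xi_i,\bar\xi_i\in\mathbb R^n$ such that, for almost every $t$,

$$\mathbb Eu_i(t)=B'e^{(1-t)A_N'}\xi_i+B'e^{(1-t)(A+\bar A)'}\bar\xi_i.$$

Each mean control is thus confined to a space of dimension at most $2n$, however many helpers are present. When $A=\bar A=0$, every mean path is a straight line. Theorems 1 and 2 therefore depend on the agents' ability to react to one another.

## VII. Examples

### A. A round trip

The effect of a monitor is already visible with two scalar agents, $dx_i=u_idt+dw_i$, started at the origin. For this example we allow quadratic costs and strategies of linear growth. Take

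$$g_1=\gamma\big(\tfrac12x_1-x_2\big),\qquad g_2=-x_1x_2.$$

Then

$$u_1=\gamma\big(\tfrac12-t\big),\qquad u_2=x_1-\tfrac\gamma2\,t(1-t)$$

is an equilibrium. The best reply of agent 2 is its forecast of $x_1(1)$, which is the stated $u_2$. Given this feedback, $\mathbb Ex_2(1)$ equals $\int_0^1(1-t)\,\mathbb Eu_1\,dt$ plus a constant. Agent 1 therefore minimizes $\frac12u_1^2+\gamma(t-\frac12)u_1$ pointwise.

The mean of agent 1 follows the arc $\gamma t(1-t)/2$ and returns to its starting point. Proposition 2 rules this out in the open-loop game.

### B. A singular coupled Gramian

Let $A=0$, $B=I_2$ and $\bar A=2\pi\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, with integrable initial states. The coupled Gramian of [1] is $\int_0^1e^{(1-t)\bar A}dt=0$. In the mean-field game, the argument of Section VI shows that the mean control of a representative agent is constant. Hence $\bar x(1)=\bar x(0)$, and no terminal cost shifts the final mean.

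A central planner can shift the mean by any vector $d$, with the control $\bar u(t)=e^{(1-t)\bar A'}d$ and minimum total energy $N|d|^2/2$. For $N\ge5$, apply Theorem 1 with

$$W_i=-\frac N{N-4}\,\bar u(t)\cdot x_i,\qquad i\le N-4.$$

Along the resulting equilibria, the expected shift of the empirical mean tends to $d$. The total energy of all $N$ agents tends to $N/(N-4)$ times the planner's minimum. So the finite game with individual terminal costs achieves, at nearly the cooperative energy for large $N$, a shift that the mean-field game cannot achieve.

## VIII. Conclusion

For linear agents that observe one another, a single observation of the final state suffices to prescribe, approximately, the joint law of the trajectories of all but three agents, or all but six under interaction through the mean.

Some helper is needed if the equilibrium is to be a state feedback. Such equilibria have Markov laws, and conditional independence is preserved under convergence in total variation [14]. We do not know whether three helpers is the minimum. Our costs also have very large amplitude, and we have not estimated the smallest amplitude that achieves a given accuracy. Finally, the construction assigns different costs to different agents, so it does not determine what a single cost $g(x_i,\mu^N)$ of the empirical distribution can achieve.

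## References

[1] Y. Chen, T. Georgiou and M. Pavon, "Steering the distribution of agents in mean-field and cooperative games," arXiv:1712.03578.

[2] P.-L. Lions, lectures on mean field games, Collège de France.

[3] A. Porretta, "On the planning problem for the mean field games system," *Dyn. Games Appl.*, vol. 4, 2014.

[4] E. Bayraktar, Z. Ding and H. Horikawa, "Kinetic mean-field planning via Schrödinger bridges: existence, penalization, and consistency bounds," arXiv:2610.28924.

[5] R. Elie, T. Mastrolia and D. Possamaï, "A tale of a principal and many, many agents," *Math. Oper. Res.*, vol. 44, 2019.

[6] Z. Ren, X. Tan, N. Touzi and J. Yang, "Entropic optimal planning for path-dependent mean field games," arXiv:2203.07019.

[7] R. Carmona, G. Dayanıklı, F. Delarue and M. Laurière, "From Nash equilibrium to social optimum and vice versa: a mean field perspective," arXiv:2312.10526.

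[8] R.-A. Dana and L. Montrucchio, "Dynamic complexity in duopoly games," *J. Econ. Theory*, vol. 40, 1986.

[9] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, 1999.

[10] B. Holmström, "Managerial incentive problems: a dynamic perspective," *Rev. Econ. Stud.*, vol. 66, 1999.

[11] H. R. Varian, "Monitoring agents with other agents," *J. Inst. Theor. Econ.*, vol. 146, 1990.

[12] J. Sylvester and G. Uhlmann, "A global uniqueness theorem for an inverse boundary value problem," *Ann. of Math.*, vol. 125, 1987.

[13] A. J. Viterbi, *CDMA: Principles of Spread Spectrum Communication*, Addison-Wesley, 1995.

[14] S. Lauritzen, "Total variation convergence preserves conditional independence," *Statist. Probab. Lett.*, 2024.
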